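\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sphere}{\mathbb{S}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\tbf}{\mathbf{t}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}

\begin{document}
\title{On the Spectral Bounds for Convolutional Neural Tangent and Gaussian Process Kernels: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Geifman, Galun, Jacobs and Basri stated lower and upper bounds on the eigenvalues and on the power series coefficients of the kernels of deep convolutional ReLU networks. We give a short, elementary proof of both eigenvalue bounds and of the coefficient lower bound, with the stated exponents. We next show that the fourth inequality, the coefficient upper bound, is false in general, and we determine its optimal exponent for every depth, filter size and signal length. The original proof of the eigenvalue upper bound passes through this inequality. Ours uses instead the values of the kernel at three points, and it yields a stronger estimate.
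\end{abstract}

\section{Introduction}

Very wide convolutional networks are described by two kernels, the convolutional Gaussian process kernel (CGPK) and the convolutional neural tangent kernel (CNTK) \cite{jacot,arora}. Their eigenvalues govern which functions gradient descent fits first. The main theorem of Geifman, Galun, Jacobs and Basri \cite[Thm.~3.5]{geifman} concerns these kernels for a shift equivariant network. It consists of four inequalities: polynomial lower and upper bounds on the power series coefficients, and corresponding bounds on the eigenvalues.

The argument in \cite{geifman} uses a multivariate Fa\`a di Bruno formula, a comparison of networks with different strides, and three asymptotic theorems taken from \cite{flajolet,bietti,chen}. In this paper we dispense with all of these. Our results are as follows.
\begin{enumerate}
\item Both lower bounds follow by keeping one monomial in each layer.
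\item The eigenvalue upper bound follows, in a stronger form, from a second difference of the kernel in one variable.
\item The coefficient upper bound is false as stated, already with two pixels and two layers. We find its best exponent. This proves the stated bound for every architecture for which it is true, and refutes it for all others.
\end{enumerate}
Because of point (3), the theorem cannot be proved verbatim. Points (1) and (2) contain all of its spectral conclusions, and they do not depend on point (3). From harmonic analysis they need only the Funk--Hecke and Rodrigues formulas.

\section{Preliminaries and notations}

An input $\x$ consists of $d$ pixels $\x^{(i)}\in\Sphere^{\zeta-1}$, where $\zeta\ge2$ is the number of channels. Pixel indices are read modulo $d$. Eigenvalues refer to the uniform probability measure on $(\Sphere^{\zeta-1})^d$. For two inputs $\x,\z$ we set $t_i=\langle\x^{(i)},\z^{(i)}\rangle$, and for $\n\in\N^d=\{0,1,\dots\}^d$ we set $\tbf^\n=\prod_i t_i^{n_i}$.

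The coefficient of $u^n$ in $f$ is $[u^n]f$. We write $F\succeq G$ if $F-G$ has non-negative coefficients. Such inequalities between non-negative series can be multiplied. A \emph{probability generating function} (PGF) is a series $F\succeq0$ whose coefficients sum to one. Averages, products and compositions of PGFs are PGFs. We denote by $F|_j(u)$ the result of substituting $t_j=u$ and $t_i=1$ for all $i\ne j$.

Positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, may change from line to line. They may depend on the architecture, but never on orders or frequencies. All proofs appear in the appendix.

\subsection{The network model}

The equivariant network of \cite{geifman} has $L\ge2$ ReLU layers. The first has filters of size one, and the others are cyclic stride-1 convolutions with filters of size $q$. The output is read at position $1$. The number of paths from pixel $j$ to the output is
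\[
p_j=\#\bigl\{(s_1,\dots,s_{L-1})\in\{0,\dots,q-1\}^{L-1}:\ 1+s_1+\dots+s_{L-1}\equiv j \pmod d\bigr\}.
\]
The receptive field is $\R=\{j:p_j>0\}$, and its size is $r=\min\{d,(L-1)(q-1)+1\}$.

\subsection{Formulas for CGPK and CNTK}

The kernels are built from
\[
\kappa_0(u)=\frac{\pi-\arccos u}{\pi},\qquad
\kappa_1(u)=\frac{(\pi-\arccos u)u+\sqrt{1-u^2}}{\pi}=\sum_{n\ge0}a_nu^n .
\]
We have $\kappa_1'=\kappa_0$ and $\pi\kappa_0'(u)=(1-u^2)^{-1/2}=\sum_m\binom{2m}{m}4^{-m}u^{2m}$. Hence both functions are PGFs, and
\begin{equation}\label{eq:kappa}
a_0=\tfrac1\pi,\qquad a_1=\tfrac12,\qquad a_n\asymp n^{-5/2}\ \ (n\ge2\text{ even}),\qquad [u^n]\kappa_0\asymp n^{-3/2}\ \ (n\text{ odd}).
\end{equation}
Starting from $G_i^{(1)}=\Theta_i^{(0)}=t_i$, the recursion of \cite[Table~2]{geifman} reads
\begin{equation}\label{eq:rec}
\Sigma_i^{(l)}=\kappa_1\bigl(G_i^{(l)}\bigr),\qquad
G_i^{(l+1)}=\frac1q\sum_{s=0}^{q-1}\Sigma_{i+s}^{(l)},\qquad
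\Theta_i^{(l)}=\frac1{2q}\sum_{s=0}^{q-1}\Bigl[\kappa_0\bigl(G_{i+s}^{(l)}\bigr)\Theta_{i+s}^{(l-1)}+\Sigma_{i+s}^{(l)}\Bigr].
\end{equation}
All of these functions are PGFs. Below, $K(\tbf)=\sum_\n b_\n\tbf^\n$ stands for either of the two kernels
\[
\text{CGPK-EqNet: } K=\Sigma_1^{(L)},\ \ \alpha=\tfrac32;\qquad\qquad
\text{CNTK-EqNet: } K=\Theta_1^{(L)},\ \ \alpha=\tfrac12 .
\]

By induction, $G_1^{(L)}$, $\Sigma_1^{(L)}$ and $\Theta_1^{(L-1)}$ involve only the pixels of $\R$. The formula for $\Theta_1^{(L)}$ ends with one more average. Accordingly, a \emph{window} means the set $\R$ for CGPK-EqNet, and any of the shifts $\R+s$, $0\le s<q$, for CNTK-EqNet. A multi-index is \emph{active} if its support lies in a window. Thus every index supported in $\R$ is active, and $b_\n=0$ when $\n$ is not active.

\section{The spectrum of CGPKs and CNTKs}

We first estimate the eigenvalues of a single monomial (Sec.~\ref{sec:multi}). We next bound $K$ from below by a factorizable kernel (Sec.~\ref{sec:fact}) and expand it in one pixel (Sec.~\ref{sec:pixel}). These three lemmas are combined in Sec.~\ref{sec:eq}.

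\subsection{Multi-dot product kernels}\label{sec:multi}

By the Funk--Hecke formula, the kernel $\langle x,z\rangle^n$ on $\Sphere^{\zeta-1}$ acts on spherical harmonics of frequency $k$ as a scalar $\mu_k(n)$. The series of $K$ converges uniformly, so it can be integrated term by term. The products of harmonics of frequencies $k_1,\dots,k_d$, one in each pixel, are therefore a complete system of eigenfunctions of $K$, with eigenvalues
\begin{equation}\label{eq:eig}
\lambda_\kk=\sum_\n b_\n\prod_{i=1}^d\mu_{k_i}(n_i).
\end{equation}

\begin{lemma}\label{lem:mono}
We have $0\le\mu_k(n)\le1$, $\mu_0(0)=1$, and $\mu_k(n)=0$ unless $n-k$ is even and non-negative. For $k\ge1$,
\begin{enumerate}
\item $\mu_k(n)\ge c\,n^{-(\zeta-1)/2}$ if $n\ge\zeta k^2$ and $n-k$ is even;
\item $\mu_k(n)\le C\,k^{-(\zeta-1)}\bigl(1-e^{-n/k^2}\bigr)^2$ for all $n$.
\end{enumerate}
\end{lemma}

In particular, $\lambda_\kk=0$ when $\kk$ is not active. The square in part 2 is chosen so that summing it against $b_\n$ gives a second difference of $K$.

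\subsection{A factorizable lower bound}\label{sec:fact}

\begin{lemma}\label{lem:fact}
For every window $W$,
\[
K(\tbf)\succeq c\prod_{i\in W}\ \sum_{n\ge0}(n+1)^{-5/2}\,t_i^n .
\]
\end{lemma}

\subsection{Dependence on a single pixel}\label{sec:pixel}

\begin{lemma}\label{lem:pixel}
Let $v_j=p_j/q^{L-1}$. For every pixel $j$ and $0<h\le2$,
\[
G_1^{(L)}\big|_j(e^{-h})=1-v_jh+O(h^{3/2}),\qquad K|_j(e^{-h})=1-v_jh+O(h^{\alpha}).
\]
\end{lemma}

We need neither the leading term of the remainder nor any control of its derivatives.

\subsection{Kernels of the equivariant network}\label{sec:eq}

The next theorem contains three of the four inequalities of \cite[Thm.~3.5]{geifman}. It covers every non-zero coefficient and every non-zero eigenvalue.

\begin{theorem}\label{thm:main}
Let $K$ be CGPK-EqNet or CNTK-EqNet. Set $\nu_a=5/2$ and $\nu_b=1+\alpha/d$, and fix any $A>1$. There are $c,C>0$, depending only on $L,q,\zeta$ and $A$, such that for all active $\n$ and $\kk$:
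\begin{enumerate}
\item The power series coefficients satisfy
\[
b_\n\ge c\prod_{i:\,n_i>0}A^{\min(p_i,n_i)}\,n_i^{-\nu_a}.
\]
\item The eigenvalues satisfy
\[
c\prod_{i:\,k_i>0}A^{\min(p_i,k_i)}\,k_i^{-(\zeta+2\nu_a-3)}\ \le\ \lambda_\kk\ \le\ C\prod_{i:\,k_i>0}k_i^{-(\zeta+2\nu_b-3)} .
\]
\end{enumerate}
For $\kk\neq\mathbf 0$ the upper bound holds in the stronger form
\begin{equation}\label{eq:strong}
\lambda_\kk\le C\,\|\kk\|_\infty^{-2\alpha}\prod_{i:\,k_i>0}k_i^{-(\zeta-1)} .
\end{equation}
\end{theorem}

The positional factor needs no separate argument. It lies between $1$ and $A^{\sum_ip_i}=A^{q^{L-1}}$, and the constants are allowed to depend on the depth, both here and in \cite{geifman}. The constant obtained in \cite[App.~C]{geifman} is likewise exponential in $\sum_ip_i$.

The fourth inequality asserts that $b_\n\le C\prod_{n_i>0}n_i^{-\nu_b}$. The following theorem decides when this is true.

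\begin{theorem}\label{thm:coef}
Let $K$ be CGPK-EqNet or CNTK-EqNet. There is a constant $C$ with $b_\n\le C\prod_{i:\,n_i>0}n_i^{-\nu}$ for all $\n$ if and only if
\[
\nu\le\nu_*:=\frac23+\frac{\alpha+1/3}{r}.
\]
In particular, the exponent $\nu_b$ is valid exactly when $r(1+3\alpha/d)\le1+3\alpha$.
\end{theorem}

The stated exponent thus fails whenever $r=d\ge2$. It also fails whenever $r\ge6$ for CGPK-EqNet, and whenever $r\ge3$ for CNTK-EqNet. The smallest example is $d=q=L=2$, where CGPK-EqNet equals $\kappa_1\bigl(\frac12\kappa_1(t_1)+\frac12\kappa_1(t_2)\bigr)$. Here $\nu_b=21/12$, while $\nu_*=19/12$.

The reason is the law of large numbers: the coefficients of a high power of $G_1^{(L)}$ concentrate in a thin tube around the ray through $(p_1,\dots,p_d)$. The last lemma of \cite[App.~D]{geifman} assumes instead that $b_\n$ is the smallest coefficient in the box with corners $\n/2$ and $\n$.

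\subsection{Trace and GAP kernels}

The trace kernel is the average of $K$ over the cyclic shifts of $\tbf$. By \eqref{eq:eig}, its eigenvalues are the averages of $\lambda_\kk$ over the cyclic shifts of $\kk$, so Theorem~\ref{thm:main} bounds them too. The discussion of trace and global average pooling (GAP) kernels in \cite[Sec.~3.5]{geifman} uses only the eigenvalue part of the main theorem. It is therefore not affected by our correction.

\section{Related Work}

The closest work is \cite{geifman}. The setting, the exponents $\nu_a,\nu_b$, formula \eqref{eq:eig}, and the idea of discarding non-negative terms to reach a factorizable kernel all come from there. Barzilai et al.\ \cite{barzilai} stated eigenvalue bounds with the same exponents for residual networks. Cagnetta et al.\ \cite{cagnetta} derived eigenvalue asymptotics for deep networks with non-overlapping patches from multivariate singular expansions. When all frequencies are comparable, \eqref{eq:strong} has the form of their rate. In contrast to their setting, ours allows overlapping patches.

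Azevedo and Menegatto \cite{azevedo} expressed the eigenvalues of a dot product kernel through its power series, using the classical formula \eqref{eq:mu} below. Murray et al.\ \cite{murray} used this expression to pass from coefficient decay to eigenvalue decay. For fully connected networks, Bietti and Bach \cite{bietti} propagated endpoint expansions through the layers, and Lemma~\ref{lem:pixel} is a crude version of that computation. Chen and Xu \cite{chen} obtained coefficient decay for such networks by complex singularity analysis. Lemma~\ref{lem:marg} is a real-variable counterpart of their upper bound.

Reading compositional kernels as PGFs is due to Liang and Tran-Bach \cite{liang}, who built on \cite{daniely}. The probabilistic devices we apply to these PGFs are standard: differences of Laplace transforms, the boundedness of renewal sequences, and the Fourier bound on the largest atom of a sum (see \cite{feller,petrov}).

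\section{Conclusion}

The eigenvalue bounds of \cite{geifman} follow from three facts: an estimate for monomials, the positivity of the power series, and a first-order expansion in one pixel. They require no upper bound on individual coefficients. The coefficients themselves can decay more slowly than was claimed, and their optimal exponent is $\nu_*$.

\appendix
\section*{Appendix}

\section{Multi-dot product kernels}

Let $\beta=(\zeta-1)/2$, and let $w$ be the probability density on $[-1,1]$ proportional to $(1-u^2)^{\beta-1}$. The Funk--Hecke and Rodrigues formulas \cite[Ch.~2]{atkinson} state that
\[
\mu_k(n)=\int_{-1}^1u^nQ_k(u)w(u)\,du,\qquad
Q_k(u)(1-u^2)^{\beta-1}=\frac{(-1)^k\,\Gamma(\beta)}{2^k\,\Gamma(k+\beta)}\frac{d^k}{du^k}(1-u^2)^{k+\beta-1},
\]
where $Q_k$ is the Gegenbauer polynomial normalized by $Q_k(1)=1$.

\begin{proof}[Proof of Lemma~\ref{lem:mono}]
A kernel bounded by one has eigenvalues at most one. Integrating by parts $k$ times shows that $\mu_k(n)=0$ unless $n-k$ is even and non-negative. In that case a Beta integral remains, and
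\begin{equation}\label{eq:mu}
\mu_k(n)=\frac{\Gamma(\zeta/2)}{\sqrt\pi}\,\frac{n!}{2^k(n-k)!}\,\frac{\Gamma\bigl(\frac{n-k+1}2\bigr)}{\Gamma\bigl(\frac{n+k+\zeta}2\bigr)} .
\end{equation}
Let $n\ge k\ge1$ have common parity $\epsilon\in\{0,1\}$. By \eqref{eq:mu} and Stirling's formula, $\mu_\epsilon(n)\asymp n^{-\beta}$. For $m=\epsilon,\epsilon+2,\dots,k-2$, formula \eqref{eq:mu} also gives
\[
\frac{\mu_{m+2}(n)}{\mu_m(n)}=\frac{n-m}{n+m+\zeta}=1-x_m,\qquad\text{where}\quad \frac{m+1}{n}\le x_m\le\frac{\zeta(m+1)}{n}.
\]
Here we used $\zeta\ge2$ and $m+2\le n$. The numbers $m+1$ sum to $\lfloor k^2/4\rfloor$. Since $1-\sum x_m\le\prod(1-x_m)\le e^{-\sum x_m}$, we obtain
\[
1-\frac{\zeta k^2}{4n}\ \le\ \frac{\mu_k(n)}{\mu_\epsilon(n)}\ \le\ e^{-(k^2-1)/(4n)} .
\]
The left inequality gives part 1. With $y=n/k^2$, the right one gives $\mu_k(n)\le Ck^{-2\beta}y^{-\beta}e^{-1/(4y)}$. The function $y^{-\beta}e^{-1/(4y)}$ is bounded on $(0,\infty)$ and is $O(y^2)$ at zero. It is therefore at most $C(1-e^{-y})^2$, which gives part 2.
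\end{proof}

\section{A factorizable lower bound}

\begin{proof}[Proof of Lemma~\ref{lem:fact}]
Keep the term of order $2q$ in $\kappa_1$, and then one term of its multinomial expansion:
\[
\Sigma_i^{(l+1)}\succeq a_{2q}\Bigl(\frac1q\sum_{s=0}^{q-1}\Sigma_{i+s}^{(l)}\Bigr)^{2q}\succeq c\prod_{s=0}^{q-1}\bigl(\Sigma_{i+s}^{(l)}\bigr)^2 .
\]
Iterating, and removing surplus factors by $\kappa_1\succeq a_0$, we get
\[
\Sigma_1^{(L)}\succeq c\prod_{i\in\R}\kappa_1(t_i)^{2^{L-1}p_i}\succeq c\prod_{i\in\R}\kappa_1(t_i)^2 .
\]
By \eqref{eq:kappa}, $[u^n]\kappa_1^2\ge c(n+1)^{-5/2}$: use the term $a_0a_n$ for even $n$ and the term $a_1a_{n-1}$ for odd $n$. This settles CGPK-EqNet. For CNTK-EqNet and $W=\R+s$, use $\Theta_1^{(L)}\succeq\frac1{2q}\Sigma_{1+s}^{(L)}$.
\end{proof}

\section{Dependence on a single pixel}

\begin{proof}[Proof of Lemma~\ref{lem:pixel}]
For $0\le x\le1$ we have $\kappa_0(1-x)=1+O(x^{1/2})$, and integration gives $\kappa_1(1-x)=1-x+O(x^{3/2})$. Put $t_j=e^{-h}$ and $t_i=1$ for $i\neq j$. Then $G_i^{(1)}$ has the form $1-vh+O(h^{3/2})$ with slope $v=\delta_{ij}$. Applying $\kappa_1$ preserves this form and its slope, and averaging averages the slopes. So every $G_i^{(l)}$ and $\Sigma_i^{(l)}$ has this form, and the slope of $G_1^{(L)}$ and $\Sigma_1^{(L)}$ is $v_j$. It follows that $\kappa_0(G_i^{(l)})=1+O(h^{1/2})$. By induction in \eqref{eq:rec}, $\Theta_i^{(l)}=1+O(h^{1/2})$, which is the claim for $\alpha=1/2$.
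\end{proof}

\section{Kernels of the equivariant network}

\subsection{Proof of Theorem~\ref{thm:main}}

\textbf{Lower bounds.} The positional factor is at most $A^{q^{L-1}}$, so it suffices to prove the bounds without it. Part 1 is then Lemma~\ref{lem:fact}. If $\kk$ is supported in the window $W$, the same lemma and \eqref{eq:eig} give
\[
\lambda_\kk\ge c\prod_{i\in W}\ \sum_{n\ge0}(n+1)^{-5/2}\mu_{k_i}(n).
\]
A factor with $k_i=0$ is at least $\mu_0(0)=1$. By Lemma~\ref{lem:mono}, a factor with $k_i=k\ge1$ is at least
\[
c\sum_{n\ge\zeta k^2,\ n-k\text{ even}}n^{-5/2-(\zeta-1)/2}\ \ge\ c\,k^{-(\zeta+2)}=c\,k^{-(\zeta+2\nu_a-3)} .
\]

\noindent\textbf{Upper bound.} We have $\lambda_{\mathbf 0}\le1$. For $\kk\ne\mathbf 0$, let $k_j$ be the largest frequency and put $h=k_j^{-2}$. In \eqref{eq:eig}, apply part 2 of Lemma~\ref{lem:mono} to every pixel with $k_i>0$, and keep the squared factor only for $i=j$. This gives
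\[
\lambda_\kk\prod_{i:\,k_i>0}k_i^{\zeta-1}\ \le\ C\sum_\n b_\n\bigl(1-e^{-hn_j}\bigr)^2
= C\Bigl(1-2K|_j(e^{-h})+K|_j(e^{-2h})\Bigr)\ \le\ Ch^\alpha ,
\]
because the constant and linear terms in Lemma~\ref{lem:pixel} cancel. This is \eqref{eq:strong}. The upper bound of part 2 follows from $k_j\ge\prod_{k_i>0}k_i^{1/d}$ and $\zeta-1+2\alpha/d=\zeta+2\nu_b-3$.

Finally, $K$ is the same function for all $d>L(q-1)$. The constants in the lower bounds and in \eqref{eq:strong} can therefore be chosen independently of $d$. \qed

\subsection{Proof of Theorem~\ref{thm:coef}: necessity}

Write $G=G_1^{(L)}$. Let $\kappa=\kappa_1$ for CGPK-EqNet and $\kappa=\kappa_0$ for CNTK-EqNet. In both cases $K\succeq c\,\kappa(G)$, since $\Theta_1^{(L-1)}$ has a positive constant term.

The power $G^m$ is the PGF of a random vector $S_m\in\N^d$ whose coordinates outside $\R$ vanish. By Lemma~\ref{lem:pixel}, $Y=mv_j-S_{m,j}$ has mean zero. With $h=m^{-2/3}$, the same lemma gives
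\[
\E e^{hY}=\bigl(e^{hv_j}\,G|_j(e^{-h})\bigr)^m=\bigl(1+O(1/m)\bigr)^m\le C .
\]
Hence $\E|Y|=2\,\E\max(Y,0)\le2h^{-1}\E e^{hY}\le Cm^{2/3}$.

Let $M$ be large and $M\le m\le M+M^{2/3}$. By Markov's inequality, there is a constant $B$ such that $S_m$ lies with probability at least $1/2$ in the box
\[
I_M=\bigl\{\n:\ |n_j-Mv_j|\le BM^{2/3}\text{ for }j\in\R,\ \ n_j=0\text{ for }j\notin\R\bigr\}.
\]
Summing over these $m$ and using \eqref{eq:kappa},
\[
\sum_{\n\in I_M}b_\n\ \ge\ c\sum_{M\le m\le M+M^{2/3}}[u^m]\kappa\ \ge\ cM^{-\alpha-1/3}.
\]
The box has $O(M^{2r/3})$ points. Each has $n_j\asymp M$ for all $j\in\R$, because $v_j>0$. A coefficient bound with exponent $\nu$ therefore makes the left side $O(M^{2r/3-r\nu})$. Letting $M\to\infty$ gives $\nu\le\nu_*$. \qed

\subsection{Proof of Theorem~\ref{thm:coef}: sufficiency}

Let $\D_\gamma$ be the class of series $f\succeq0$ in one variable with $[u^n]f=O((n+1)^{-\gamma})$. For $f\succeq0$, we have $f\in\D_{\gamma+1}$ if and only if $f'\in\D_\gamma$. Moreover,
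\begin{equation}\label{eq:prod}
\D_{3/2}\cdot\D_\gamma\subseteq\D_\gamma\qquad\text{for }\gamma\le3/2 .
\end{equation}
Indeed, $(m+1)^{-3/2}(n-m+1)^{-\gamma}\le C(n+1)^{-\gamma}(\min(m,n-m)+1)^{-3/2}$ for $0\le m\le n$, and the last factor has a bounded sum over $m$. We use two supporting lemmas.

\begin{lemma}\label{lem:marg}
For every pixel $j$, $K|_j\in\D_{1+\alpha}$.
\end{lemma}

\begin{proof}
By \eqref{eq:prod} and induction in \eqref{eq:rec}, it suffices to show that a PGF $g\in\D_{5/2}$ satisfies $\kappa_0(g)\in\D_{3/2}$ and $\kappa_1(g)\in\D_{5/2}$. This is trivial for $g\equiv1$. Otherwise $g(0)<1$, and we set $H=(1-g^2)^{-1/2}\succeq0$.

The coefficients of $(1-g^2)/(1-u)$ are the tail sums of the PGF $g^2$, so $(1-g^2)/(1-u)\succeq1-g(0)^2>0$. Multiplying by $H^2$ gives $H^2\preceq C/(1-u)$. Hence
\[
\sum_{m\le n}[u^m]H\le e\,H\Bigl(\frac n{n+1}\Bigr)\le C\sqrt{n+1},\qquad\text{and so}\qquad H^3\preceq\frac{CH}{1-u}\in\D_{-1/2}.
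\]
Since $g,g'\in\D_{3/2}$, rule \eqref{eq:prod} now gives in turn
\begin{align*}
H'&=g\,g'H^3\in\D_{-1/2}, &&\text{so } H\in\D_{1/2};\\
(\kappa_0(g))'&=g'H/\pi\in\D_{1/2}, &&\text{so } \kappa_0(g)\in\D_{3/2};\\
(\kappa_1(g))'&=g'\kappa_0(g)\in\D_{3/2}, &&\text{so } \kappa_1(g)\in\D_{5/2}.\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:flat}
The PGFs $\kappa_1^m$ and $u\kappa_0\kappa_1^m$ belong to $\D_{2/3}$, with a constant independent of $m\ge0$.
\end{lemma}

\begin{proof}
By \eqref{eq:prod} it suffices to treat $\kappa_1^m$, and we may assume $m\ge1$. For $0<|\theta|\le\pi$,
\[
1-|\kappa_1(e^{\mathrm i\theta})|^2=\sum_{n,n'}a_na_{n'}\bigl(1-\cos((n-n')\theta)\bigr)
\ge c\sum_{1\le n\le\pi/|\theta|}n^{-5/2}(n\theta)^2\ge c|\theta|^{3/2},
\]
where we kept the pairs $(n,0)$ and $(n+1,1)$ and used \eqref{eq:kappa}. By Fourier inversion, every coefficient of $\kappa_1^m$ is at most $\int_{-\pi}^{\pi}e^{-cm|\theta|^{3/2}}d\theta\le Cm^{-2/3}$. This settles $n\le m$. For $n>m$ we differentiate. Multiplication by a PGF does not increase the largest coefficient, so
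\[
n\,[u^n]\kappa_1^m=m\,[u^{n-1}]\bigl(\kappa_0\kappa_1^{m-1}\bigr)\le Cm^{1/3}\le Cn^{1/3}.\qedhere
\]
\end{proof}

We can now finish the proof. Each $\Sigma_i^{(l)}$, and each $\kappa_0(G_i^{(l)})$ with $l\ge2$, is a PGF in the variables $\kappa_1(t_1),\dots,\kappa_1(t_d)$. The function $\Theta_i^{(1)}$ is an average of terms $t_j\kappa_0(t_j)$ and $\kappa_1(t_j)$. By induction in \eqref{eq:rec}, $K$ is therefore a countable convex combination
\[
K(\tbf)=\sum_\omega w_\omega\prod_{i=1}^d f_{\omega,i}(t_i),
\]
in which every $f_{\omega,i}$ is one of the PGFs of Lemma~\ref{lem:flat}. In particular, $K|_j=\sum_\omega w_\omega f_{\omega,j}$.

Let $\n\ne\mathbf0$ be active, with largest entry $n_j$. Applying Lemma~\ref{lem:flat} to the pixels $i\neq j$, and then Lemma~\ref{lem:marg}, we get
\[
b_\n\ \le\ C\,\bigl([u^{n_j}]K|_j\bigr)\prod_{i\ne j}(n_i+1)^{-2/3}\ \le\ C\,n_j^{-\alpha-1/3}\prod_{i:\,n_i>0}n_i^{-2/3}.
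\]
At most $r$ entries of $\n$ are non-zero, so $n_j\ge\prod_{n_i>0}n_i^{1/r}$. This gives $b_\n\le C\prod_{n_i>0}n_i^{-\nu_*}$. The bound is trivial when $\n=\mathbf 0$ or $\n$ is not active, and it implies the bound for every $\nu\le\nu_*$. \qed

\end{document}
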